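\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\title{The Privacy Cost of Dantzig-Wolfe Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dantzig-Wolfe decomposition lets $N$ agents solve a linear program with $m$ linking constraints through a coordinator, and it is often recommended on grounds of privacy. We determine how much the coordinator must learn when neither cryptography nor a trusted party is available. An accurate protocol cannot hide each agent's final use of the linking resources. We prove that the least information that all agents together must disclose beyond this is $m^{3/2}\sqrt N$, up to logarithmic factors, whenever $N$ exceeds a fixed polynomial in $m$. The average disclosure per agent therefore vanishes as $N$ grows. The upper bound is attained by a price-directed algorithm with polylogarithmic dependence on the accuracy. In it, almost every agent sends exactly the messages that it would send if its feasible region were a single point. The lower bound holds for all protocols, however many rounds they use and whatever noise they add.
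\end{abstract}

\section{Introduction}
\subsection{Dantzig-Wolfe Decomposition}
Consider $N$ agents who share $m$ resources and wish to solve
\begin{equation}\label{P}\tag{$P$}
\min\ \sum_{n=1}^N c_n^\top x_n\qquad\text{s.t.}\qquad \sum_{n=1}^N A_nx_n=t,\qquad x_n\in X_n,\quad n=1,\dots,N.
\end{equation}
The vector $t\in\R^m$ is public. Agent $n$ owns the data $D_n=(c_n,A_n,X_n)$, where $X_n$ is a non-empty polytope. We call $A_nx_n$ the \emph{usage} of agent $n$.

In Dantzig-Wolfe decomposition (DWD) \cite{DW}, a coordinator posts prices for the resources, each agent proposes its best plan at those prices, and the proposals are combined in a master problem. El Tonbari and Ahmed \cite{EA} introduced consensus-based DWD (CDWD). It solves the dual of the master problem by the alternating direction method of multipliers (ADMM), so that an agent sends only its local copy $\pi_n$ of the price vector.

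\subsection{Motivation}
A main purpose of CDWD is to protect agents such as households or hospitals, and the reason given in \cite{EA} is that only dual vectors are shared. However, the stationarity condition used to prove Theorem 1 of \cite{EA} reads
\[
A_nx_n^{k+1}=t/N-\alpha_n^k+\rho(\pi^k-\pi_n^{k+1}),
\]
where $x_n^{k+1}$ is the agent's tentative plan, $\alpha_n^k$ is an ADMM multiplier and $\rho$ is the penalty. The coordinator knows every term on the right. It therefore sees the exact tentative usage of every agent in every iteration.

Some disclosure is unavoidable. We show in Proposition \ref{prop:usage} that a protocol which satisfies the linking constraints reveals the final usages. An agent can still hope to hide the rest: its costs, its flexibility, and what it would have done at other prices. This raises the question behind the use of decomposition for privacy. How much must the agents reveal, beyond their optimal usages, in order to solve \eqref{P}?

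\subsection{Contribution}
We answer this question up to logarithmic factors when the blocks are many and the linking constraints few. Leakage is measured by the relative entropy between the coordinator's view and a simulation made from the optimal usages alone. Let $L=\log(3NmM/\epsilon)$, where $\epsilon$ is the accuracy and $M$ is a big-M constant defined in Section \ref{sec:prelim}.

First, we give an algorithm whose total leakage on every instance is
\[
O\big(m^{3/2}\sqrt N\,L^3\big)+\poly(m,L).
\]
It needs no distributional or nondegeneracy assumption. The agents report their usages only $O(L)$ times, rounded at random to a lattice. Rounding errors average out, so the lattice can be coarse, and most tentative usages then round to the same point as the final ones. The difficulty is to find the right shape for the lattice without knowing the optimum. We show that the shape of largest volume that the objective tolerates will do. Everything else is computed from polls in which almost every agent answers zero.

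Second, we prove that every protocol leaks $\Omega(\sqrt{N/\log N})$ even for $m=1$. For $C\log^2N\le m\le N^{1/8}$, it leaks $\Omega(m^{3/2}\sqrt N/\log N)$. The reason is that information on usages must be collected before the prices are known. At that time about $\sqrt{mN}$ agents cannot yet tell that they will change plans, and each gives away about $m/\log N$ nats on a plan that it never uses.

The results concern a coordinator who is curious but follows the protocol. The guarantee is an aggregate one, so a few agents may be fully exposed. The additive polynomial has a large degree, which we do not optimize, and we make no claim about practical performance.

\subsection{Prior Work}
Random transformations of the data are combined with DWD in \cite{HVL}. With private channels between agents and an honest majority, secure multiparty computation removes all leakage \cite{BGW}. Lighter schemes that rely on honest peers are studied in \cite{BBGJO,GGCV,LGHC}. These do not apply when all messages pass through a coordinator of unlimited computing power. Joint differential privacy \cite{HHRW} assumes a trusted coordinator and gives up some accuracy. In \cite{WN}, noise is reconciled with exact convergence for smooth problems by comparing only costs that behave alike near the optimum.

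Measuring the information revealed beyond an output goes back to \cite{BCKO}. Exact privacy is impossible for second-price auctions \cite{BS} and, under sequential elicitation, for Walrasian double auctions \cite{HH}. Quantitative bounds for two-party auctions appear in \cite{FJS,ACCFKP}. Leakage is also at most the number of bits communicated, but communication bounds such as those of \cite{GLPSWY} grow linearly with the number of agents. We know of no earlier protocol for \eqref{P} with leakage sublinear in $N$, and of no lower bound that grows polynomially with $N$.

Several of our tools are borrowed. Exact perturbation of linear programs is from \cite{MM}, and randomized rounding is standard in distributed mean estimation \cite{SYKM}. Sampling differences from a reference point is the idea of variance reduction \cite{JZ}. Our primal recovery uses accuracy certificates \cite{NOR}. The lattice shape is a variant of the $\ell$-position of a convex body \cite{Lewis,FT}. The lower bound uses an information contraction argument of the kind developed in \cite{BGMNW,ACST}.

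Section \ref{sec:prelim} sets up the model, and Section \ref{sec:round} reviews randomized rounding. Section \ref{sec:alg} presents and analyzes the algorithm. The lower bounds are proved in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $B(x,r)$ for a Euclidean ball. Logarithms are natural, and $C$ denotes an absolute constant.

For $M\ge1$, let $\mathcal P(N,m,M)$ be the class of feasible instances of \eqref{P} with the following properties.
\begin{enumerate}
\item[(i)] $\norm{A_nx}\le M$ and $|c_n^\top x|\le M$ for all $n$ and $x\in X_n$.
\item[(ii)] There are an optimal solution $x^*$ and a vector $\pi^*$ with $\norm{\pi^*}\le M$ such that each $x_n^*$ minimizes $c_n^\top x+\norm{A_nx}^2/(2M)-\pi^{*\top}A_nx$ over $X_n$.
\end{enumerate}
Put $y_n^*=A_nx_n^*$. By (ii), $y^*$ is the unique profile of optimal usages that minimizes $\sum_n\norm{y_n}^2$. It does not depend on $M$ or on any algorithm. The next lemma shows that (i) and (ii) only measure the size of the data. A \emph{column} of block $n$ is a pair $(c_n^\top x,A_nx)$ with $x$ a vertex of $X_n$.

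\begin{lemma}\label{lem:M}
Every feasible instance lies in $\mathcal P(N,m,M)$ for all large $M$. If the columns are rational with encoding length at most $\varphi$, then $\log M$ can be taken polynomial in $m$ and $\varphi$, independently of $N$ and $t$.
\end{lemma}
\begin{proof}
We treat the rational case; the same argument gives a finite $M$ in general. Call a number moderate if it is at most $2^{(m\varphi)^{O(1)}}$.

Consider the coordinate hyperplanes in price space, together with the hyperplanes on which two columns of one block tie. The Lagrangian dual function is affine on each cell of this arrangement, so some vertex $\pi_0$ of it is dual optimal. By Cramer's rule, $\norm{\pi_0}$ and the reciprocals of the nonzero reduced costs at $\pi_0$ are moderate.

Let $y_n^j$ be the usages of the columns with zero reduced cost, and let $F_n$ be their convex hull. Then $y^*$ minimizes $\frac12\sum_n\norm{y_n}^2$ subject to $y_n\in F_n$ and $\sum_ny_n=t$. Write $y^*_n$ as a convex combination with positive weights of points $y_n^i$, $i\in I_n$. The multipliers $p$ of this quadratic program are the solutions of the feasible system
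\[
(p-y_n^*)^\top(y_n^j-y_n^i)\le0\qquad\text{for all }n,\ j\text{ and }i\in I_n .
\]
Cramer's rule gives a solution of moderate norm. Set $\pi^*=\pi_0+p/M$. The derivative of the objective in (ii), from $x_n^*$ towards a vertex with usage $y$, is the reduced cost of that vertex plus $(y_n^*-p)^\top(y-y_n^*)/M$. If the reduced cost is zero, the second term is nonnegative. Otherwise the first term dominates once $M$ exceeds a moderate bound.
\end{proof}

A \emph{protocol} runs for a bounded number of steps. Its transcript $\Pi$ contains all messages and all coins of the coordinator. At each step the transcript so far determines who speaks. Agent $n$ draws its message, which may be real-valued, from a distribution that depends on $D_n$ and on the transcript. At the end it draws an output $\hat x_n\in X_n$ in the same way and does not announce it. This model contains every protocol on a star network, since private coins can be redrawn from their conditional law.

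A protocol is \emph{$\epsilon$-accurate} on a class, where $0<\epsilon\le1$, if on each instance, with probability at least $2/3$,
\begin{equation}\label{eq:acc}
\Big\lVert\sum_nA_n\hat x_n-t\Big\rVert\le\epsilon\qquad\text{and}\qquad\Big|\sum_nc_n^\top(\hat x_n-x_n^*)\Big|\le\epsilon .
\end{equation}
We will use the standard rectangle property of protocols.

\begin{lemma}\label{lem:rect}
Suppose that under a law $P_0$ the $D_n$ are independent and take finitely many values. Let $W$ be the transcript cut off at a stopping time. Let $a_n(W,\cdot)$ be the density of the posterior of $D_n$ with respect to its prior. On input $D$, the law of $W$ has density $\prod_na_n(W,D_n)$ with respect to its law under $P_0$. In particular, the $D_n$ are independent given $W$. A message changes only the posterior of its speaker.
\end{lemma}
\begin{proof}
Each message multiplies the likelihood by a factor that depends only on the transcript and on the speaker's data. Group the factors by speaker and apply Bayes' rule.
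\end{proof}

\begin{proposition}\label{prop:usage}
Under such a law $P_0$, every protocol satisfies
\[
\sum_n\E\big\lVert A_n\hat x_n-\E[A_n\hat x_n\mid\Pi]\big\rVert^2\le\E\Big\lVert\sum_nA_n\hat x_n-t\Big\rVert^2 .
\]
\end{proposition}
\begin{proof}
The outputs are independent given $\Pi$. The left side is therefore the expected conditional variance of $\sum_nA_n\hat x_n$, which is at most the right side.
\end{proof}

Thus the coordinator learns the usages to the precision with which the linking constraints hold, and we charge only for what it learns in addition. Let $P_D$ be the law of $\Pi$ on input $D$. A protocol \emph{leaks at most $\Lambda$} on a class if there are distributions $Q_y$, called a simulator, such that
\begin{equation}\label{eq:leak}
\KL\big(P_D\,\|\,Q_{y^*(D)}\big)\le\Lambda\qquad\text{for every instance $D$ in the class.}
\end{equation}
This implies $I(D;\Pi\mid y^*)\le\Lambda$ for every prior on the class, including correlated ones.

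In Sections \ref{sec:round} and \ref{sec:alg} we put $\lambda=C_0\sqrt L$ for a large constant $C_0$. We write $\poly$ for any quantity bounded by a fixed polynomial in $m$, $L$ and $\lambda$. An event is \emph{rare} if its probability given the past is at most $\poly\cdot e^{-\lambda^2/2}$. Local computations use exact real arithmetic.

\section{Randomized Rounding Overview}\label{sec:round}
For $v\in\R$, let $\rnd v=\lfloor v+\omega\rfloor$, where $\omega$ is uniform on $[0,1)$ and is supplied by the coordinator. Vectors are rounded with a fresh $\omega$ in each coordinate. The error $\rnd v-v$ has mean zero, absolute value less than one and variance at most $|v|$. Rounding is monotone, so with a common $\omega$,
\begin{equation}\label{eq:couple}
\E\big|\rnd v-\rnd{v'}\big|=|v-v'| .
\end{equation}
Since $\rnd0=0$, we also have $\E|\rnd v|=|v|$.

Suppose that the agents hold vectors $v_n\in\R^m$ with $a=\sum_n\norm{v_n}_1\le\bar a$, where $\bar a\ge1$ is public. A \emph{poll with tolerance $\delta\le1$} estimates their sum as follows. Let $Q=Cm\lambda^2/\delta^2$. For $k=1/\bar a,\,2/\bar a,\,4/\bar a,\dots$, each agent announces $\rnd{kv_n}$. The poll stops as soon as $k\ge Q$ or $\sum_n\norm{\rnd{kv_n}}_1\ge Q$, and it returns $k^{-1}\sum_n\rnd{kv_n}$.

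\begin{lemma}\label{lem:poll}
Let $1/\delta$ and $\log\bar a$ be at most $\poly$. Outside a rare event, the error of the poll has norm at most $\delta(1+a)$, and the absolute values of all announced integers sum to at most $\poly$.
\end{lemma}
\begin{proof}
There are at most $\poly$ levels $k$. At a level with $ka\le4Q$, apply Bernstein's inequality to the $m$ coordinate sums and to $\sum_n\norm{\rnd{kv_n}}_1$, whose mean is $ka$. Outside a rare event, each is within $O(\lambda\sqrt Q)\le Q/2$ of its mean. The poll then stops no later than the first level with $ka\ge2Q$. Hence all visited levels have $ka\le4Q$, and each contributes at most $5Q$ to the announced total. At the last level, $k\ge Q$ or $ka\ge Q/2$, so $1/k\le2(1+a)/Q$. The error is $O(\lambda\sqrt{m/Q})(1+a)\le\delta(1+a)$.
\end{proof}

\section{Rounded Dantzig-Wolfe Algorithm}\label{sec:alg}
We describe the rounded Dantzig-Wolfe decomposition (RDWD) algorithm, prove that it converges, and then bound its leakage.

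\subsection{RDWD Algorithm}
For $y\in Y_n=A_nX_n$, let
\[
h_n(y)=\min\{c_n^\top x:x\in X_n,\ A_nx=y\}+\norm y^2/(2M).
\]
The coordinator runs a slack block $n=0$ with $Y_0=B(0,8NM)$, $h_0(y)=2M\norm y$ and $y_0^*=0$. Sums in this section include $n=0$ unless stated otherwise. The coordinator adds the slack term to each poll exactly.

The pricing subproblem of block $n$ is $f_n(\pi)=\max_{y\in Y_n}\{\pi^\top y-h_n(y)\}$, and $y_n(\pi)$ denotes a maximizer. For an agent this is a convex quadratic program over $X_n$. Since $y_n^*$ is a maximizer at $\pi^*$, the convex functions
\[
\Phi_n(\pi)=f_n(\pi)-f_n(\pi^*)-y_n^{*\top}(\pi-\pi^*),\qquad
\Gamma_n(y)=h_n(y)-h_n(y_n^*)-\pi^{*\top}(y-y_n^*)
\]
are nonnegative. Their sums over $n$, denoted by $\Phi$ and $\Gamma$, measure dual and primal error. Expanding the definitions gives
\begin{equation}\label{eq:FY}
\Phi_n(\pi)+\Gamma_n(y)-(y-y_n^*)^\top(\pi-\pi^*)=f_n(\pi)+h_n(y)-\pi^\top y\ \ge\ 0,
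\end{equation}
with equality when $y=y_n(\pi)$.

Each block keeps a private tentative usage $\bar y_n\in Y_n$. The coordinator keeps a price center $q$ and a public \emph{frame} $(V,R)$, where $V>0$ and $R$ is an invertible matrix. Within a phase we use the coordinates of the frame. Usages and $t$ are multiplied by $R^{-1}$, costs are divided by $V$, and a price $\pi$ is written as $p=R^\top(\pi-\pi^*)/V$. This preserves \eqref{eq:FY}. The shift by $\pi^*$ serves only the analysis, as all steps below commute with translations of the price coordinates. Put
\[
\rho=\frac1{48\lambda m^2},\qquad \mathcal B=B(q,100),\qquad
\mathcal S=\Big\{S=S^\top:\ \frac{I}{150m}\preceq S\preceq\frac{6I}\rho\Big\},
\]
and $g(p)=\sum_n(y_n(p)-\bar y_n)$. There are two subroutines. Their iteration counts and inverse tolerances are at most $\poly$ and are fixed in the proofs.

\medskip\noindent\textbf{\texttt{SOLVE}$(\theta)$} seeks the cheapest way to change the total usage by $\theta$. Start from $p_1=q$. For $i=1,\dots,k_1$, poll the vectors $y_n(p_i)-\bar y_n$ to obtain an estimate $\hat e_i$ of $e_i=g(p_i)-\theta$. Set $\tilde w_i=1/(1+\norm{\hat e_i})$, and let $p_{i+1}$ be the projection of $p_i-200\tilde w_i\hat e_i/\sqrt{k_1}$ onto $\mathcal B$. Return the points $p_i$, the weights $w_i=\tilde w_i/\sum_j\tilde w_j$, and $\hat p=\sum_iw_ip_i$.

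\medskip\noindent\textbf{\texttt{SHAPE}} chooses the lattice. Start from $S_1=I$. For $i=1,\dots,k_2$, draw a standard Gaussian vector $z_i$ and obtain $\hat p_i$ from \texttt{SOLVE}$(S_iz_i)$. Let $S_{i+1}$ be the Frobenius projection onto $\mathcal S$ of
\[
S_i+\big(S_i^{-1}/m-(\hat p_i-q)z_i^\top\big)/\sqrt{k_2}.
\]
Return the average of $S_1,\dots,S_{k_2}$.

\begin{algorithm}[H]
\caption{RDWD Algorithm}
\begin{algorithmic}[1]
\State $V\gets24NM^2$; $R\gets24NM\cdot I$; let $q$ be the price $\pi=0$; $\kappa\gets900\lambda\sqrt N$
\State Each agent picks any $\bar y_n\in Y_n$; $\bar y_0\gets0$
\While{$V>\epsilon^2/(32NM^3)$}
\State $S\gets\texttt{SHAPE}$
\State Each agent announces its \emph{report} $\rnd{\kappa S^{-1}\bar y_n}$
\State $\theta\gets t-\bar y_0-\kappa^{-1}S\sum_{n\ge1}\rnd{\kappa S^{-1}\bar y_n}$
\State Run \texttt{SOLVE}$(\theta)$; each block sets $\bar y_n\gets\sum_iw_iy_n(p_i)$; $q\gets\hat p$
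\State Pass to the frame $(V/2,RS)$
\EndWhile
\State Each agent outputs a cheapest $\hat x_n\in X_n$ with usage $\bar y_n$
\end{algorithmic}
\end{algorithm}

There are $O(L)$ phases, so $\norm{R^{-1}}\le e^{O(L^2)}$ in every run. The polls can therefore use $\bar a=e^{O(L^2)}$.

\subsection{Convergence}
In the current frame, let
\[
K=\{p:\Phi(p)\le1\},\qquad\norm v_K=\max_{p\in K}|v^\top p|,\qquad\Delta_n=\bar y_n-y_n^*,\qquad r=\sum_n\Delta_n=\sum_n\bar y_n-t .
\]
Since $\Phi$ is convex and $\Phi(0)=0$, we have $p/(1+\Phi(p))\in K$ for all $p$. Hence
\begin{equation}\label{eq:gauge}
|v^\top p|\le(1+\Phi(p))\norm v_K .
\end{equation}
We will show that, outside rare events, each phase starts with the invariant
\begin{equation}\label{inv}\tag{I}
\Gamma(\bar y)\le1,\qquad\norm r_K\le\tfrac12,\qquad q\in K,\qquad B(p_0,\rho)\subseteq K\subseteq B(0,50)\ \text{ for some }p_0 .
\end{equation}
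It implies $\pm K\subseteq\mathcal B\subseteq B(0,150)$.

Let $H_n(p)=\Phi_n(p)+\Gamma_n(\bar y_n)-\Delta_n^\top p$ and $H=\sum_nH_n$. By \eqref{eq:FY}, $H_n$ is nonnegative and convex, with subgradient $g_n(p)=y_n(p)-\bar y_n$.

\begin{lemma}\label{lem:geom}
Assume \eqref{inv}. Then:
\begin{enumerate}
\item[(a)] $H(0)\le1$, $H\le3$ on $K$, and $\Phi\le2H+1$ everywhere.
\item[(b)] $\sum_n|\Delta_n^\top p|\le\frac52(1+\Phi(p))$ for all $p$.
\item[(c)] $\sum_n\norm{g_n(p)}_1\le(m/\rho)(200\norm{g(p)}+6)$ for all $p\in\mathcal B$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $H(p)=\Phi(p)+\Gamma(\bar y)-r^\top p$, and $|r^\top p|\le(1+\Phi(p))/2$ by \eqref{eq:gauge}. This gives (a).

By \eqref{eq:FY}, $(\Delta_n^\top p)_+\le\Phi_n(p)+\Gamma_n(\bar y_n)$. Part (b) follows from $\sum_n|\Delta_n^\top p|=2\sum_n(\Delta_n^\top p)_+-r^\top p$.

For (c), let $p^\pm\in K$ be obtained from $p_0$ by adding $\pm\rho$ to coordinate $j$. Since $H_n(p^\pm)\ge g_n(p)^\top(p^\pm-p)$,
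\[
\rho|g_{nj}(p)|\le g_n(p)^\top(p-p_0)+H_n(p^+)+H_n(p^-).
\]
Sum over $n$, use (a) and $\norm{p-p_0}\le200$, and then sum over $j$.
\end{proof}

Part (c) says that the changes proposed by the agents cannot cancel much. This is what makes polls accurate.

\begin{lemma}\label{lem:solve}
Assume \eqref{inv}, and let $\norm\theta\le\Theta$. If $\Theta$ and $1/\delta$ are at most $\poly$, then outside a rare event \textup{\texttt{SOLVE}}$(\theta)$ achieves
\begin{equation}\label{eq:cert}
\sum_iw_ie_i^\top(p_i-p)\le\delta\qquad\text{for all }p\in\mathcal B .
\end{equation}
In particular, $\hat p$ maximizes $\theta^\top p-H(p)$ over $\mathcal B$ to within $\delta$.
\end{lemma}
\begin{proof}
Put $\eta=1/\sqrt{k_1}\le\rho/1600$. By Lemmas \ref{lem:poll} and \ref{lem:geom}(c), polls with tolerance $1/\poly$ give $\norm{\hat e_i-e_i}\le\frac\eta2(1+\norm{e_i})$. Hence $\tilde w_i\norm{\hat e_i-e_i}\le\eta$. The vectors $\tilde w_i\hat e_i$ have norm at most one and $\mathcal B$ has diameter $200$. The usual telescoping of $\norm{p_i-p}^2$ therefore gives $\sum_i\tilde w_i\hat e_i^\top(p_i-p)\le200\sqrt{k_1}$. It follows that
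\begin{equation}\label{eq:regret}
\sum_i\tilde w_ie_i^\top(p_i-p)\le400\eta k_1\qquad\text{for all }p\in\mathcal B.
\end{equation}
It remains to bound $\Omega=\sum_i\tilde w_i$ from below. The vector $e_i$ is a subgradient of $H(p)-\theta^\top p$ at $p_i$. Comparing $p_i$ with the points of $B(p_0,\rho)$ gives
\[
e_i^\top(p_i-p_0)\ge\rho\norm{e_i}-3-200\Theta .
\]
Also $\tilde w_i(1+\norm{e_i})\ge1/2$. Thus \eqref{eq:regret} at $p=p_0$ yields $\rho k_1/2-(4+200\Theta)\Omega\le\rho k_1/4$. Dividing \eqref{eq:regret} by $\Omega$ bounds the left side of \eqref{eq:cert} by $1600\eta(4+200\Theta)/\rho$. This is at most $\delta$ for a suitable $k_1\le\poly$. The last claim follows by convexity.
\end{proof}

The next proposition is the main step. Part (a) says that the lattice is coarse enough to hide the errors $\Delta_n$. Part (b) says that it is fine enough to allow progress. Below, $z$ is a standard Gaussian vector in $\R^m$.

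\begin{proposition}\label{prop:shape}
Assume \eqref{inv}. Outside a rare event, the matrix $S$ returned by \textup{\texttt{SHAPE}} satisfies:
\begin{enumerate}
\item[(a)] $\sum_n\norm{S^{-1}\Delta_n}\le60\lambda m$.
\item[(b)] $\E_z\norm{Sz}_K\le10$.
\item[(c)] $SK$ lies in $B(0,17)$ and contains a ball of radius $\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
Define
\[
U(\theta)=\max_{p\in\mathcal B}\{\theta^\top p-H(p)\},\qquad J(S)=\frac1m\log|\det S|-\E\,U(Sz).
\]
The function $U$ is convex and $150$-Lipschitz. Lemma \ref{lem:geom}(a) gives $U\ge-1$ and
\begin{equation}\label{eq:Ulow}
U(\theta)+3\ge\max_{p\in K}\theta^\top p\ge\theta^\top p_0+\rho\norm\theta .
\end{equation}

\emph{The exact maximizer.} By \eqref{eq:Ulow}, the concave function $J$ attains its maximum over positive definite matrices at some $S_\circ$. By polar decomposition and the rotation invariance of $z$, this is a maximum over all matrices. Let $p_z=\nabla U(S_\circ z)$. It exists almost surely and is the maximizer in the definition of $U(S_\circ z)$. Stationarity of $J$ reads
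\begin{equation}\label{eq:stat}
S_\circ^{-1}=m\,\E[p_zz^\top].
\end{equation}
Hence $\E\,U(S_\circ z)+\E\,H(p_z)=\E[p_z^\top S_\circ z]=1$. Since $U\ge-1$ and $H\ge0$, we get $\E\,H(p_z)\le2$ and $\E\,U(S_\circ z)\le1$. Lemma \ref{lem:geom}(a) and \eqref{eq:Ulow} now give
\begin{equation}\label{eq:moments}
\E\,\Phi(p_z)\le5,\qquad\E\max_{p\in K}p^\top S_\circ z\le4 .
\end{equation}
A standard normal variable has mean absolute value at least $3/4$. The second bound therefore gives $\norm{S_\circ}\le6/\rho$, by \eqref{eq:Ulow}. Since $0\in K$, it also gives $\norm{S_\circ p}\le11$ for all $p\in K$. By \eqref{eq:stat}, $\norm{S_\circ^{-1}}\le150m$. Thus $S_\circ\in\mathcal S$.

For any vector $v$ and unit vector $u$, \eqref{eq:stat} gives
\[
v^\top S_\circ^{-1}u=m\,\E[(v^\top p_z)(z^\top u)]\le m\lambda\,\E|v^\top p_z|+150m\norm v\,\E(|z^\top u|-\lambda)_+ .
\]
The last term is at most $150m(6/\rho)e^{-\lambda^2/2}\norm{S_\circ^{-1}v}\le\frac12\norm{S_\circ^{-1}v}$. Maximizing over $u$, we obtain
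\begin{equation}\label{eq:key}
\norm{S_\circ^{-1}v}\le2m\lambda\,\E|v^\top p_z| .
\end{equation}
Take $v=\Delta_n$ and sum over $n$. Lemma \ref{lem:geom}(b) and \eqref{eq:moments} give $\sum_n\norm{S_\circ^{-1}\Delta_n}\le30\lambda m$.

Next take $v=S_\circ u$ in \eqref{eq:key}. By \eqref{eq:gauge} and \eqref{eq:moments}, $1\le12m\lambda\norm{S_\circ u}_K$. So $S_\circ K$ has width at least $1/(12m\lambda)$ in every direction. By John's theorem, a convex body contains an ellipsoid whose $m$-fold dilation about its center covers the body. Hence $S_\circ K$ contains a ball of radius $1/(24\lambda m^2)=2\rho$.

\emph{Stability.} Suppose that $S$ is symmetric and $\norm{S-S_\circ}_F\le1/(300m)$. Then $S=S_\circ(I+E)=(I+E^\top)S_\circ$ with $\norm E\le1/2$, which gives (a) and (c). Moreover, $\E\norm{Sz}_K\le8+50\norm{S-S_\circ}_F\le10$, which is (b).

\emph{Computation.} On $\mathcal S$, the function $J$ is strongly concave with modulus $\rho^2/(36m)$. It is therefore enough to maximize it to within $1/\poly$. The concave functions
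\[
J_i(S)=\frac1m\log\det S-U(Sz_i)+q^\top Sz_i
\]
have mean $J(S)$. Outside a rare event, $\norm{z_i}\le\sqrt m+\lambda$ for all $i$, and Lemma \ref{lem:solve} applies to every call. The direction used in step $i$ is then a $\delta$-supergradient of $J_i$ at $S_i$, of norm at most $\poly$. Telescoping $\norm{S_i-S_\circ}_F^2$ gives
\[
\frac1{k_2}\sum_i\big(J_i(S_\circ)-J_i(S_i)\big)\le\delta+\poly/\sqrt{k_2}.
\]
Given the past, the $i$-th summand is a $\poly$-Lipschitz function of $z_i$ with mean $J(S_\circ)-J(S_i)$. Its deviations from that mean are thus sub-Gaussian martingale differences. Outside a rare event, their average is at most $\poly/\sqrt{k_2}$ in absolute value. By concavity, the returned average $S$ satisfies $J(S_\circ)-J(S)\le\delta+\poly/\sqrt{k_2}$. Choosing $1/\delta$ and $k_2$ to be large enough polynomials completes the proof.
\end{proof}

\begin{proposition}\label{prop:inv}
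The invariant \eqref{inv} holds initially. Each phase preserves it outside a rare event.
\end{proposition}
\begin{proof}
In the original coordinates, $\Phi$ is $10NM$-Lipschitz and $\Phi(\pi)\ge f_0(\pi)=8NM(\norm\pi-2M)_+$. Initially, $\norm r\le2NM$ and $\Gamma(\bar y)\le5NM^2$. The first frame has $p=(\pi-\pi^*)/M$. In it, $B(0,2)\subseteq K\subseteq B(0,6)$, $\norm q\le1$, $\norm r\le1/12$ and $\Gamma(\bar y)\le1$. So \eqref{inv} holds.

Now consider a phase in which Proposition \ref{prop:shape} holds. We have $\theta=-(r+\xi)$, where $\xi$ is $\kappa^{-1}S$ times the sum of the rounding errors in the reports. A centered variable in $[-1,1]$ is dominated in the convex order by a random sign, and hence by a centered Gaussian of variance $4$. So for every convex $\psi$,
\[
\E\,\psi(\xi)\le\E\,\psi\big(2\sqrt N\kappa^{-1}Sz\big).
\]
The function $z\mapsto\norm{Sz}_K$ is $17$-Lipschitz with mean at most $10$. Take $\psi$ to be an exponential of $\norm\cdot_K$ and apply Gaussian concentration. Except with probability $e^{-\lambda^2/2}$,
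\[
\norm\xi_K\le2\sqrt N\kappa^{-1}(10+17\lambda)\le1/16 .
\]
Then $\norm\theta\le\norm\theta_K/\rho\le1/\rho$, and we may apply Lemma \ref{lem:solve} with $\delta=1/16$.

Here $e_i=\sum_n(y_n(p_i)-y_n^*)+\xi$. The equality case of \eqref{eq:FY} gives $e_i^\top p_i=\Phi(p_i)+\Gamma(y(p_i))+\xi^\top p_i$. Mark the updated values by primes. By \eqref{eq:cert}, convexity and $\pm K\subseteq\mathcal B$,
\[
\Phi(q')+\Gamma(\bar y')+\xi^\top q'+\norm{r'+\xi}_K\le1/16 .
\]
By \eqref{eq:gauge}, $\xi^\top q'\ge-(1+\Phi(q'))/16$. It follows that $\Phi(q')\le1/2$, $\Gamma(\bar y')\le1/2$ and $\norm{r'}_K\le1/4$.

Passing to the new frame doubles costs and inner products, so the first three parts of \eqref{inv} hold. The new level set is $K'=2S\{p:\Phi(p)\le1/2\}$, and $SK\subseteq K'\subseteq2SK$. The last part of \eqref{inv} follows from Proposition \ref{prop:shape}(c).
\end{proof}

Let $T=N\cdot\poly\ge2$ bound the number of integers announced in a run. A run \emph{fails} if any of the rare events above occurs. There are at most $\poly$ of them and $\log T=O(L)$. So we can fix $C_0$ such that
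\begin{equation}\label{eq:fail}
\Pr(\text{failure})\le e^{-L}/(TL^2).
\end{equation}

\begin{theorem}[Feasibility Violation and Optimality Gap]\label{thm:acc}
On every instance in $\mathcal P(N,m,M)$, RDWD satisfies \eqref{eq:acc} and $\sum_{n\ge1}\norm{A_n\hat x_n-y_n^*}\le\epsilon$ with probability at least $1-\epsilon/3$. Each agent solves $\poly(m,L)$ pricing subproblems.
\end{theorem}
\begin{proof}
Return to the original coordinates. Unless the run fails, it ends with $\Gamma(\bar y)\le V\le\epsilon^2/(32NM^3)$. For $n\ge1$, strong convexity gives $\Gamma_n(\bar y_n)\ge\norm{\Delta_n}^2/(2M)$. Hence
\[
\sum_{n\ge1}\norm{\Delta_n}\le\sqrt{2NMV}\le\epsilon/(4M),
\]
which also bounds the feasibility violation. By the definitions of $h_n$ and $\Gamma_n$, the optimality gap is at most $V+(M+1)\sum_{n\ge1}\norm{\Delta_n}\le\epsilon$. The number of subproblems per agent is $O(Lk_1k_2)$.
\end{proof}

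\subsection{Leakage}
The \emph{rigid version} of agent $n$ has the feasible region $\{x_n^*\}$. It answers zero in every poll and always reports $\rnd{\kappa S^{-1}y_n^*}$. The \emph{deviation} of an announced integer is that integer minus the answer of the rigid version, for the same history and the same $\omega$. An agent whose deviations are all zero could be replaced by its rigid version without changing the run.

\begin{theorem}[Leakage]\label{thm:leak}
On $\mathcal P(N,m,M)$, RDWD has the following properties.
\begin{enumerate}
\item[(a)] The expected number of agents with a nonzero deviation is $O(m^{3/2}\sqrt NL^2)+\poly(m,L)$.
\item[(b)] It leaks at most $\Lambda=O(m^{3/2}\sqrt NL^3)+\poly(m,L)$.
\item[(c)] Each agent $n$ has a simulator that knows only $y_n^*$. If $\Lambda_n$ is the relative entropy between the true transcript and the transcript with agent $n$ alone simulated, then $\sum_n\Lambda_n\le\Lambda$ on every instance.
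\end{enumerate}
\end{theorem}
\begin{proof}
Consider a round of reports that is reached without failure. By \eqref{eq:couple} and Proposition \ref{prop:shape}(a), its absolute deviations have conditional expected sum
\[
\kappa\sum_{n\ge1}\norm{S^{-1}\Delta_n}_1\le900\lambda\sqrt N\cdot\sqrt m\cdot60\lambda m=O(m^{3/2}\sqrt NL).
\]
There are $O(L)$ such rounds. By Lemma \ref{lem:poll}, all polls of a run that does not fail contribute at most $\poly$ in total. Summing over all deviations $d$,
\begin{equation}\label{eq:dev}
\E\Big[\mathbf 1_{\text{no failure}}\sum|d|\Big]\le O(m^{3/2}\sqrt NL^2)+\poly .
\end{equation}
Together with \eqref{eq:fail}, this proves (a).

The simulator for agent $n$ answers as the rigid version does, and adds to each integer an independent variable with law
\[
\nu(0)=1-\frac1T,\qquad\nu(d)=\frac1{2T|d|(|d|+1)}\quad(d\ne0).
\]
Let $Q_{y^*}$ be the law of the transcript when the coordinator interacts with these simulators. A true announcement is determined by the data and the history. By the chain rule,
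\[
\KL(P_D\,\|\,Q_{y^*})=\E\sum\log\frac1{\nu(d)}=\sum_{n\ge1}\Lambda_n,
\]
because $\Lambda_n$ is the part of the middle sum that comes from agent $n$.

Zero deviations contribute at most $2$ in total. A nonzero deviation contributes at most $\log(4T)+2\log|d|$, which is $O(L)|d|$. It is also $O(L^2)$, since $|d|\le e^{O(L^2)}$ in every run. Use the first bound with \eqref{eq:dev} on runs that do not fail, and the second with \eqref{eq:fail} on the others. This proves (b) and (c).
\end{proof}

In (c), the data of all other agents are fixed, and these agents use no private coins. The guarantee therefore holds even if they all collude with the coordinator. For any $\delta>0$, all but $\Lambda/\delta$ agents have $\Lambda_n\le\delta$.

\section{Lower Bounds}\label{sec:lower}
Throughout this section, $N$ is sufficiently large and $m\le N^{1/8}$. We fix a protocol that is $(1/N)$-accurate and leaks at most $\Lambda$ on $\mathcal P(N+1,m,N^3)$. Put
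\[
\ell=\log N,\qquad b=12\sqrt{\ell/N},\qquad\gamma=\gamma_0/\ell,
\]
where $\gamma_0$ is a small absolute constant. Note that $bm^2\ell\to0$.

\subsection{Instance Generation}
One block has fixed data. It buys a vector $v\in[-2N,2N]^m$ at cost $\norm v_1$, written in the usual linear form. The linking constraints are $\sum_{n=1}^Ny_n-v=0$, where $y_n$ is the usage of agent $n$.

Draw $s$ uniformly from $\{\pm1\}^m$. Given $s$, the agents are independent. Agent $n$ has a vector $u_n\in\{\pm1\}^m$ with independent coordinates and mean $bs$. We use two families of instances.

\medskip\noindent\textbf{Family A} ($m=1$). Let $\chi_n$ be an independent Bernoulli variable with mean $\alpha=b/4$. If $\chi_n=0$, the agent's feasible region is $\{u_n\}$. If $\chi_n=1$, it is $[-1,1]$, and the agent does not see $u_n$. The decision is the usage, and it costs nothing.

\medskip\noindent\textbf{Family B} ($m\ge256\ell^2/\gamma_0$). Let $d_n\in\{\pm1\}^m$ be independent and uniform. The agent chooses $x\in[0,1]$, uses $u_n-xd_n$ and pays $(\sigma m-1)x$. Here $\sigma m=2k-m$, and $k$ is the largest integer for which
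\[
\alpha=\Pr\big(\mathrm{Bin}(m,\tfrac12)\ge k\big)\ge\sqrt{m/N}.
\]
Let $\chi_n$ be the indicator of $s^\top d_n\ge\sigma m$, so that $\E\chi_n=\alpha$. Since $2\log(1/\alpha)\le\ell$, the sub-Gaussian bound for sums of signs gives
\begin{equation}\label{eq:B}
\sigma\ge0,\qquad\sigma^2m\le\ell,\qquad\big\lVert\E[d_n\mid s,\chi_n=1]\big\rVert\le\sqrt\ell .
\end{equation}
As $\sigma\to0$, the binomial probabilities at $k$ and $k+1$ differ by a factor of at most $3$. By the maximality of $k$, $\alpha\le4\sqrt{m/N}$.

\medskip
In both families, let $o_n$ be the decision that minimizes the agent's cost plus $s^\top y$. From now on, $y_n$ denotes the usage of this decision. In family A we have $o_n=y_n$, and in family B we identify $o_n$ with $(y_n,\chi_n)$. If $\chi_n=0$, then $y_n=u_n$. If $\chi_n=1$, then $y_n=-s$ in family A and $y_n=u_n-d_n$ in family B. Let $O=(s,o_1,\dots,o_N)$, and let $\mathcal G$ be the event that $s_j\sum_ny_{nj}>0$ for all $j$.

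\begin{lemma}\label{lem:good}
We have $\Pr(\mathcal G)\ge1-N^{-4}$ and $I(D;\Pi\mid O)\le\Lambda+1$. On $\mathcal G$, the instance lies in $\mathcal P(N+1,m,N^3)$, and any output satisfying \eqref{eq:acc} has $\norm{\hat v-\sum_ny_n}_\infty<1/2$.
\end{lemma}
\begin{proof}
Given $s$, the variables $s_jy_{nj}\in[-2,2]$ are independent over $n$. Their mean is $(1-\alpha)b-\alpha$ in family A. In family B it is at least $b-\alpha\sqrt{\ell/m}$, by \eqref{eq:B} and symmetry in $j$. Both are at least $b/2$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le me^{-Nb^2/32}\le N^{-4}$.

Suppose that $\mathcal G$ holds, and put $v^*=\sum_ny_n$. Then $\norm v_1\ge s^\top v$, with equality at $v^*$. An agent who uses $\hat y_n$ instead of $y_n$ raises its cost plus $s^\top y$ by at least $\norm{\hat y_n-y_n}_\infty$. Any choice of decisions therefore costs at least
\[
\sum_n\norm{\hat y_n-y_n}_\infty+s^\top\Big(\hat v-\sum_n\hat y_n\Big)
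\]
more than $(o_1,\dots,o_N,v^*)$. So the latter is the unique optimum, and \eqref{eq:acc} implies $\norm{\hat v-v^*}_\infty\le(2+\sqrt m)/N<1/2$.

Condition (i) of Section \ref{sec:prelim} is clear. Condition (ii) holds with $\pi^*=-(s+v^*/N^3)$. Indeed, $v^*$ is stationary for the fixed block. For an agent, the additional terms change the derivative towards $\hat y_n$ by only $O(m/N^2)\norm{\hat y_n-y_n}_\infty$.

Finally, $O$ determines whether $\mathcal G$ holds, and on $\mathcal G$ it determines $y^*$. By \eqref{eq:leak}, the conditional mutual information is at most $\Lambda$ for each such value of $O$. For any other value it is at most $2mN$, a bound on the entropy of the data.
\end{proof}

This argument, and hence both lower bounds, remains valid if the simulator is also given the optimal decisions and the optimal dual solution $-s$.

\subsection{Stopping the Protocol}
We regard $D_n$ as $(u_n,\chi_n)$ in family A and as $(u_n,d_n)$ in family B. Let $P_0$ be the law of the data when every $u_n$ is uniform. For a partial transcript, let $\mu_n$ be the posterior mean of $u_n$ under $P_0$.

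Stop the protocol as soon as $\sum_n\norm{\mu_n}^2\ge\gamma mN$, and let $\mathcal R$ be the event that this happens. Let $W$ be the stopped transcript, so that $W=\Pi$ outside $\mathcal R$. From now on, $\mu_n$ is evaluated at $W$. A message changes only one $\mu_n$, so
\begin{equation}\label{eq:stop}
\sum_n\norm{\mu_n}^2\le2\gamma mN .
\end{equation}

Given $s$, the law of $D_n$ has density $\prod_j(1+bs_ju_{nj})=1+O(bm)$ with respect to $P_0$. By Lemma \ref{lem:rect}, the $D_n$ are independent given $(W,s)$, and their laws are within a factor $1+O(bm)$ of their posteriors under $P_0$. In particular,
\begin{equation}\label{eq:mean}
\E[u_{nj}\mid W,s]=\mu_{nj}+O(bm).
\end{equation}
Since $o_n$ is a function of $(s,D_n)$, the data are also independent given $O$, and given $(O,W)$. Lemma \ref{lem:good} thus gives
\begin{equation}\label{eq:iota}
\Lambda+1\ge I(D;W\mid O)=\sum_n\iota_n,\qquad\text{where }\iota_n=I(D_n;W\mid s,o_n).
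\end{equation}
Let $P_s$ be the law of $W$ given $s$, and let $s^j$ be $s$ with coordinate $j$ flipped. The next lemma shows that the stop is usually reached, and that little is known about $s$ at that time.

\begin{lemma}\label{lem:stop}
We have $\Pr(\mathcal R)\ge0.6$ and $I(s;W)\le\sum_j\E\,\KL(P_s\,\|\,P_{s^j})\le C\gamma_0m$.
\end{lemma}
\begin{proof}
Outside $\mathcal R$, some coordinate $j$ has $\sum_n\mu_{nj}^2<\gamma N$. Then $|\mu_{nj}|\le1/4$ for all but $o(N)$ agents. By Markov's inequality, with probability $1-O(\alpha)$, at most $N/4$ agents have $\Pr(\chi_n=1\mid W,s)>1/10$. In that case, given $(W,s)$, at least $N/2$ of the independent integers $y_{nj}$ take each of the values $\pm1$ with probability at least $1/5$.

The Kolmogorov--Rogozin inequality \cite{Rog} shows that a sum of $N/2$ independent integer variables with atoms of mass at most $4/5$ has atoms of mass $O(N^{-1/2})$. The output $\hat v$ is independent of the data given $(\Pi,s)$. So the probability that $\mathcal R$ fails and $\hat v$ rounds to $\sum_ny_n$ is $o(1)$. By Lemma \ref{lem:good}, $\Pr(\mathcal R)\ge2/3-o(1)$.

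By Lemma \ref{lem:rect}, $dP_{s^j}/dP_s=\prod_nZ_{nj}$, where
\[
Z_{nj}=\E\Big[\frac{1-bs_ju_{nj}}{1+bs_ju_{nj}}\,\Big|\,W,s\Big]=1-\frac{2b}{1-b^2}\big(s_j\E[u_{nj}\mid W,s]-b\big).
\]
Each $Z_{nj}$ has mean one under $P_s$, and $-\log x\le(1-x)+(1-x)^2$ for $x\ge1/2$. By \eqref{eq:stop} and \eqref{eq:mean},
\[
\sum_j\E\,\KL(P_s\,\|\,P_{s^j})\le\sum_{n,j}\E(1-Z_{nj})^2\le Cb^2mN(\gamma+b^2m^2)=O(\gamma_0m).
\]
The coordinates of $s$ are independent, so $I(s;W)\le\sum_jI(s_j;W\mid s_{-j})$. By convexity of relative entropy, the $j$-th term is at most $\E\,\KL(P_s\,\|\,P_{s^j})$.
\end{proof}

\subsection{One Linking Constraint}
In family A, a flexible agent should look like an agent fixed at $-1$ if $s=1$, and like an agent fixed at $+1$ if $s=-1$. It cannot do both while $s$ is unknown.

\begin{theorem}\label{thm:one}
We have $\Lambda=\Omega(\sqrt{N/\log N})$, already for $m=1$.
\end{theorem}
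\begin{proof}
Use family A, adding zero rows if the protocol expects more linking constraints. Let $a_n^+$, $a_n^-$ and $a_n^0$ be the values of the density $a_n(W,\cdot)$ at the feasible regions $\{1\}$, $\{-1\}$ and $[-1,1]$. Then $\mu_n=(1-\alpha)(a_n^+-a_n^-)/2$ and $(1-\alpha)(a_n^++a_n^-)/2\le1$. It follows that
\begin{equation}\label{eq:tri}
\mu_n^2\le\Big(\sqrt{a_n^+}-\sqrt{a_n^-}\Big)^2\le2\sum_{s=\pm1}\Big(\sqrt{a_n^0}-\sqrt{a_n^{-s}}\Big)^2 .
\end{equation}

Given $s$ and $y_n=-s$, the agent is either flexible or fixed at $-s$. The prior weights of these two cases are $\alpha$ and $\alpha'=(1-\alpha)(1-b)/2$. Given $(W,s)$, their weights are $\alpha a_n^0/Z$ and $\alpha'a_n^{-s}/Z$, where $Z=1+O(b)$. For two-point laws $P$ and $Q$,
\[
\KL(P\,\|\,Q)\ge1-\big(\sqrt{P_1Q_1}+\sqrt{P_2Q_2}\big)^2=\big(\sqrt{P_1Q_2}-\sqrt{P_2Q_1}\big)^2 .
\]
Apply this to the two normalized pairs of weights, and multiply by $\Pr(y_n=-s\mid W,s)$. We get
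\[
\iota_n\ge\E\Big[\frac{\alpha\alpha'}{Z(\alpha+\alpha')}\Big(\sqrt{a_n^0}-\sqrt{a_n^{-s}}\Big)^2\Big]\ge\frac\alpha2\,\E\Big(\sqrt{a_n^0}-\sqrt{a_n^{-s}}\Big)^2 .
\]

For small $\gamma_0$, Lemma \ref{lem:stop} and Pinsker's inequality show that $P_{+1}$ and $P_{-1}$ are within $0.1$ in total variation. Their common part $P_{+1}\wedge P_{-1}$ therefore gives mass at least $1/2$ to $\mathcal R$. By \eqref{eq:iota} and \eqref{eq:tri},
\[
\Lambda+1\ge\frac\alpha8\int\sum_n\mu_n^2\ d(P_{+1}\wedge P_{-1})\ge\frac{\alpha\gamma N}{16}=\frac{3\gamma_0}{16}\sqrt{\frac N\ell}.\qedhere
\]
\end{proof}

\subsection{Many Linking Constraints}
In family B, we show that an agent with $\chi_n=1$ reveals about as much on $u_n$ as the others do, although its usage will be $u_n-d_n$. We need the hypercontractive inequality \cite[Chapter 9]{OD}. For $f:\{\pm1\}^m\to\R$ and $\sigma\in[0,1]$, put $T_\sigma f(d)=\E_s[f(s)\prod_j(1+\sigma s_jd_j)]$. Then $\norm{T_\sigma f}_{L^2}\le\norm f_{L^{1+\sigma^2}}$, where the expectation and both norms refer to the uniform measure.

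\begin{theorem}\label{thm:many}
If $(256/\gamma_0)\log^2N\le m\le N^{1/8}$, then $\Lambda=\Omega(m^{3/2}\sqrt N/\log N)$.
\end{theorem}
\begin{proof}
Use family B. We may assume that $\sum_n\iota_n\le\alpha mN$, since otherwise \eqref{eq:iota} gives the claim.

\emph{The transcript says little about $d_n$.} Let $\tau_n=I(d_n;W\mid s,u_n)$. If $\chi_n=0$, then $o_n$ determines $u_n$ and nothing more. Conditioning on $\chi_n$ therefore gives $\tau_n\le\alpha\log(e/\alpha)+\iota_n+\alpha m$. Hence
\begin{equation}\label{eq:tau}
\sum_n\tau_n\le3\alpha mN .
\end{equation}
Let $\phi_n$ be the conditional density of $d_n$ given $(W,s,u_n)$, with respect to the uniform measure. By Lemma \ref{lem:rect} it is proportional to $a_n(W,u_n,\cdot)$, so it does not depend on $s$. Write $\tilde\E$ for the expectation in which $(W,s,u_n)$ has its true law and $d_n$ is independent and uniform. Then $\E[\,\cdot\,]=\tilde\E[\,\cdot\,\phi_n]$. Since $(1-x)_+^2\le2(x\log x-x+1)$,
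\begin{equation}\label{eq:phi}
\tilde\E(1-\phi_n)_+^2\le2\tau_n .
\end{equation}

\emph{A test for leakage.} Let
\[
\psi_n=\Big(\tfrac14\mu_n^\top(u_n+d_n)-\tfrac18\norm{\mu_n}^2\Big)_+\in[0,m/2].
\]
Suppose that $(u_n,d_n)$ is uniform, and condition on $u_n-d_n$. The nonzero coordinates of $(u_n+d_n)/2$ are then independent signs. So $e^{\psi_n}$ has mean at most $2$ for every fixed $W$.

The true law of $D_n$, given $s$, $u_n-d_n$ and $\chi_n=1$, has density at most $2/\zeta$ with respect to this conditional uniform law, where $\zeta=\Pr(\chi_n=1\mid s,u_n-d_n)$. We also have $\E[\chi_n/\zeta]\le1$. The inequality $\KL(P\,\|\,Q)\ge\E_P\psi-\log\E_Qe^\psi$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:DV}
\iota_n\ge\E[\chi_n\psi_n]-\E[\chi_n\log(4/\zeta)]\ge\E[\chi_n\psi_n]-\alpha\log(4/\alpha)\ge\E[\chi_n\psi_n]-\alpha\ell .
\end{equation}

Let $\beta_W$ be the posterior density of $s$ given $W$, with respect to the uniform measure. Define
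\[
\mathcal E=\mathcal R\cap\{\beta_W(s)\le e^{m/64}\}.
\]
We have $\E(\log\beta_W(s))_+\le I(s;W)+1$. For small $\gamma_0$, Lemma \ref{lem:stop} and Markov's inequality give $\Pr(\mathcal E)\ge1/2$. Since $\phi_n\ge1-(1-\phi_n)_+$,
\begin{equation}\label{eq:split}
\E[\chi_n\psi_n]\ge\tilde\E[\mathbf 1_{\mathcal E}\chi_n\psi_n]-\frac m2\,\tilde\E[\mathbf 1_{\mathcal E}\chi_n(1-\phi_n)_+].
\end{equation}

\emph{The first term is large.} Drop the positive part in $\psi_n$, and use \eqref{eq:B} and \eqref{eq:mean}. This gives
\[
\tilde\E[\chi_n\psi_n\mid W,s]\ge\alpha\Big(\tfrac18\norm{\mu_n}^2-\tfrac14\sqrt\ell\,\norm{\mu_n}-O(bm^2)\Big)\ge\alpha\Big(\tfrac1{16}\norm{\mu_n}^2-\ell\Big).
\]
The event $\mathcal E$ depends only on $(W,s)$ and is contained in $\mathcal R$. Hence
\begin{equation}\label{eq:first}
\sum_n\tilde\E[\mathbf 1_{\mathcal E}\chi_n\psi_n]\ge\alpha N(\gamma m/32-\ell).
\end{equation}

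\emph{The second term is small.} The product $\prod_j(1+\sigma s_jd_{nj})$ is nondecreasing in the number of coordinates where $s$ and $d_n$ agree. With $k$ agreements it equals $(1+\sigma)^k(1-\sigma)^{m-k}$. The law $\mathrm{Bin}(m,k/m)$ has its mode at $k$, so
\[
\alpha(1+\sigma)^k(1-\sigma)^{m-k}\ge\binom mk2^{-m}(1+\sigma)^k(1-\sigma)^{m-k}\ge\frac1{m+1}.
\]
Therefore $\chi_n\le(m+1)\alpha\prod_j(1+\sigma s_jd_{nj})$.

The law of $u_n$ given $(W,s)$ depends on $s$ only through a factor $1+O(bm)$. So the density of $s$ given $(W,u_n)$ is at most $2\beta_W$. With $f=\beta_W\mathbf 1\{\beta_W\le e^{m/64}\}$, we obtain
\[
\tilde\E[\mathbf 1_{\mathcal E}\chi_n\mid W,u_n,d_n]\le2(m+1)\alpha\,T_\sigma f(d_n).
\]
The function $f$ has mean at most one. By hypercontractivity and \eqref{eq:B},
\[
\norm{T_\sigma f}_{L^2}\le\norm f_{L^{1+\sigma^2}}\le e^{\sigma^2m/64}\le N^{1/64}.
\]
Recall that $\phi_n$ does not depend on $s$. The Cauchy--Schwarz inequality, \eqref{eq:phi} and \eqref{eq:tau} now give
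\begin{equation}\label{eq:second}
\sum_n\tilde\E[\mathbf 1_{\mathcal E}\chi_n(1-\phi_n)_+]\le2(m+1)\alpha N^{1/64}\cdot N\sqrt{6\alpha m}\le C\alpha N\cdot N^{-1/64}.
\end{equation}
The last step uses $m\sqrt{\alpha m}\le2m^{7/4}N^{-1/4}\le2N^{-1/32}$.

Combining \eqref{eq:iota} with \eqref{eq:DV}--\eqref{eq:second}, we conclude that
\[
\Lambda+1\ge\alpha N\Big(\frac{\gamma m}{32}-2\ell-CmN^{-1/64}\Big)\ge\frac{\alpha\gamma mN}{64}\ge\frac{\gamma_0}{64}\cdot\frac{m^{3/2}\sqrt N}{\ell}.\qedhere
\]
\end{proof}

\begin{theorem}[Privacy Cost]\label{thm:main}
There is an absolute constant $C$ such that, for all large $N$ and all $m\le N^{1/C}$, the least leakage $\Lambda^*$ of a $(1/N)$-accurate protocol on $\mathcal P(N+1,m,N^3)$ satisfies
\[
\Omega\Big(\frac{m^{3/2}\sqrt N}{\log^{7/2}N}\Big)\le\Lambda^*\le O\big(m^{3/2}\sqrt N\log^3N\big).
\]
\end{theorem}
\begin{proof}
Here $L=O(\log N)$, and the additive polynomial in Theorem \ref{thm:leak} is at most $\sqrt N$ if $C$ is large. Theorems \ref{thm:acc} and \ref{thm:leak} give the upper bound. The lower bound follows from Theorem \ref{thm:many} when $m\ge(256/\gamma_0)\log^2N$, and from Theorem \ref{thm:one} otherwise.
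\end{proof}

\section{Conclusion}
We have determined, up to logarithmic factors, how much privacy decomposition can offer against a curious coordinator when the number of blocks is large. Exchanging dual vectors does not by itself conceal usages, and no accurate protocol conceals the final ones. Beyond them, a total of about $m^{3/2}\sqrt N$ nats must be disclosed, and this amount suffices. Three questions remain open. The first is the exact cost when $N$ is comparable to $m$. The second is whether rounded reports can be combined with a practical master solver such as ADMM. The third is what can be guaranteed against a coordinator who departs from the protocol.

\end{document}
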